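# Breakdown limits for rank-based trimmed means of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trimmed mean of Fraiman and Muniz discards the $r$ least deep of $n$ curves, where depth is the time average of a function of the pointwise rank. We ask on what fraction of the time axis $m$ arbitrary continuous outliers can carry such an estimate to infinity, for the least favourable clean sample. When $3m\le\min(r,n-r)$ we find the exact minimax value over all functions of the rank. For a fixed trimming proportion it reaches one at $m\sim\sqrt{2r\log 2}$. About $\sqrt{2r}$ outliers have the same effect on every depth that records only how long a curve holds each rank, including the modified band, infimal and extremal depths. For centre-outward depths of this kind, order $\sqrt n$ outliers also suffice, with high probability, in Gaussian samples with correlation length $o(n^{-1/2})$. Over all depths determined by pointwise ranks the minimax value is exactly $\min\{1,2m/(r+1)\}$, and a single depth attains it for all $r$ and $m$. Finally, if all curves obey a common Lipschitz bound, the original $\alpha$-trimmed mean has worst-case asymptotic breakdown point $(1-1/\sqrt2)\alpha$.

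**Key Words:** Breakdown point, data depth, functional data, ranks, trimmed means.
**AMS subject classification:** 62G35, 62R10.

## 1 Introduction

On the real line, a mean that discards the $r$ outermost of $n$ observations resists about $r/2$ outliers. Ranks suffice for this, because an outlier can only move far away by taking an extreme rank.

Fraiman and Muniz (2001) carried trimming over to curves. They rank the curves at each time, convert the ranks to univariate depths, integrate over time, and average the deepest curves. They prove consistency, study robustness by simulation, and point out in their Remark 2.1 that a formal notion of robustness for such data was lacking. Consistency of the depth was later studied in much greater generality by Nagy, Gijbels, Omelka and Hlubinka (2016).

Many other depths have since been built from the same ranks. We recall two families.

**Integrated depths.** The original univariate depth may be replaced by any other. The modified band depth of López-Pintado and Romo (2009) is of this type.

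**Infimal and extremal depths.** The time average may be replaced by an infimum (Mosler 2013), or by a lexicographic comparison of the times spent in the most extreme ranks (Narisetty and Nair 2016; Myllymäki et al. 2017).

It is well known that the usual integrated depths overlook a curve that is outlying only briefly; see Hubert, Rousseeuw and Segaert (2015). The work closest to ours is Nagy, Mrkvička and Elías (2024). They use narrow spikes to show that the population central regions of integrated depths have unbounded envelopes, and they recommend infimal depths instead.

Positive breakdown results are available for other constructions. These include the pointwise median (Chakraborty and Chaudhuri 2014), trimming by distances between curves (Gervini 2012) and, in a weak sense, a projection median (Bočinec, Nagy and Yeon 2025). None of them selects whole curves by their ranks. We know of no earlier bound on how robust the best such selection can be.

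We show that neither a better univariate depth nor a better way of aggregating it over time restores a positive breakdown point in the worst case. Order $\sqrt n$ outliers can destroy the estimate at almost every time, even when a fixed fraction of the sample is trimmed. Some outliers take the most extreme ranks, and the others hide their spikes just behind them. The obstruction comes from judging each curve by its own ranks alone. A depth that uses the ranks jointly resists a number of outliers proportional to $n$, and we determine the best possible trade-off.

Section 2 defines three classes of depths and a measure of breakdown. Section 3 states the bounds for least favourable samples, and Section 4 treats Gaussian samples. Section 5 gives some numerical values. The proofs are collected in the Appendix.

## 2 Rank depths and breakdown time

Let $X=(X_1,\dots,X_n)$ be continuous functions on $[0,1]$, and let $\lambda$ denote Lebesgue measure. Write $R_i(t)$ for the rank of $X_i(t)$ among $X_1(t),\dots,X_n(t)$, in increasing order and with ties broken by index. We consider three nested classes of depths $D=(D_1,\dots,D_n)$. The functions defining them may depend on the sample size, the trimming level and the anticipated number of outliers.

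An *integrated depth* has the form
$$D_i=\int_0^1 d(R_i(t))\,dt,$$
where $d$ is any real function on $\{1,\dots,n\}$. The choice of Fraiman and Muniz is
$$d(k)=1-\left|\frac12-\frac kn\right|. \tag{2.1}$$

An *occupation depth* has the form
$$D_i=\Psi(o_i),\qquad o_i=\big(\lambda\{t:R_i(t)=k\}\big)_{1\le k\le n},$$
where $\Psi$ is any map into a totally ordered set. This class contains the modified band depth, the infimal Tukey depth, the extremal and extreme rank length orderings, and the modified half-region depth of López-Pintado and Romo (2011).

A *rank depth* is any function of the whole process $(R_1(t),\dots,R_n(t))_{0\le t\le1}$ with totally ordered values $D_i$. The band and half-region depths are further examples.

Fix $1\le r<n$. We *trim* the $r$ least deep curves, removing smaller indices first among equal depths. The other curves are *retained*, and $T_D(X)$ is their average. The $\alpha$-trimmed mean corresponds to $r=[n\alpha]$.

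The *breakdown time* under $m$ outliers is
$$b(D,X,m)=\lim_{M\to\infty}\ \sup_Y\ \lambda\{t:|T_D(Y)(t)|>M\},\qquad b(D,m)=\sup_X b(D,X,m). \tag{2.2}$$
Here $Y$ ranges over the samples of continuous curves that differ from $X$ in at most $m$ members. Thus $b=1$ means that the estimate can be made to exceed any bound outside an arbitrarily small set of times.

The following rank depth will turn out to be optimal. Give each curve one unit of mass and start a clock. Call a curve *alive* while its mass is positive. A live curve $i$ loses mass at the rate
$$\lambda\{t: i\text{ is the highest live curve at }t\}+\lambda\{t: i\text{ is the lowest live curve at }t\}. \tag{2.3}$$
The rates add up to 2 and change only when a curve is exhausted, so the process ends after at most $n$ stages. The *erosion depth* $E_i$ is the clock reading at which curve $i$ is exhausted. For distinct constant curves it gives the usual centre-outward order.

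This process is the simultaneous eating algorithm of Bogomolnaia and Moulin (2001), with two agents for each time $t$. It is also a symmetrized form of the successive removal of extremes in Tukey (1947).

**Remark 2.1.** The usual finite-sample breakdown point (Donoho and Huber 1983), taken in the supremum norm, cannot separate these depths. By Theorem 3.3 below, its worst-case value is $1/n$ for all of them. This is why (2.2) measures the set on which breakdown occurs.

**Remark 2.2.** In the samples used for our lower bounds, two curves agree only on a null set of times. The convention for tied values therefore plays no role in those bounds.

## 3 Breakdown results

We begin with the exact limit of the integrated construction. For $m<r$, let $z_0=1$ and
$$z_j=\prod_{i=1}^j\frac{r-i+1}{r+m-2i+2},\qquad 1\le j\le m.$$

**Theorem 3.1.** *If $1\le m$ and $3m\le\min(r,n-r)$, then*
$$\min_{D\ \mathrm{integrated}} b(D,m)=\min\{1,\,2(1-z_m)\}. \tag{3.1}$$
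*The minimum is attained by*
$$d(k)=\begin{cases}1-(z_{j-1}-z_j)&\text{if } j=\min(k,n+1-k)\le m,\\ 1&\text{otherwise.}\end{cases} \tag{3.2}$$

Let $r=[n\alpha]$ with $0<\alpha<1$ fixed, and suppose that $m^2/(2r)\to x<\infty$. Then
$$-\log z_m=\sum_{k=1}^m\log\Big(1+\frac{k}{r-m+k}\Big)\longrightarrow x,$$
so (3.1) tends to $\min\{1,2(1-e^{-x})\}$. The least number of outliers that gives $b=1$ for every integrated depth is therefore asymptotic to $\sqrt{2r\log2}$.

Nonlinear aggregation over time can improve at most the constant.

**Theorem 3.2.** *If $1\le m$ and $3m\le n-r$, every occupation depth satisfies*
$$b(D,m)\ge\min\left\{1,\ \frac{2m(m+1)}{m(m+1)+2r+4m}\right\}. \tag{3.3}$$
*If in addition $m(m+1)\ge 2r$, then $b(D,m)=1$.*

In particular, any fixed positive fraction of outliers gives $b=1$ for every occupation depth once $n$ is large. For this class the critical number of outliers lies asymptotically between $\sqrt{2r\log 2}$ and $\sqrt{2r}$. We have not determined its exact constant.

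Using the ranks jointly changes the order of magnitude.

**Theorem 3.3.** *For all $1\le r<n$ and $1\le m\le n$,*
$$\min_{D\ \mathrm{rank}} b(D,m)=\min\left\{1,\frac{2m}{r+1}\right\}. \tag{3.4}$$
*The erosion depth attains the minimum for all $r$ and $m$ simultaneously. More precisely, under erosion trimming all retained curves lie within the range of the unreplaced curves, except on a set of times of measure at most $2m/(r+1)$.*

Thus, with a fraction $q$ of outliers and trimming level $\alpha$, breakdown can be confined to a fraction of about $2q/\alpha$ of the time axis. No rank depth does better. We do not study the consistency or efficiency of the erosion-trimmed mean here.

The clean samples in these lower bounds can be taken Lipschitz with any prescribed constant, as in hypothesis H1 of Fraiman and Muniz. The outliers, however, become arbitrarily steep. If they too must satisfy H1, a distant outlier is distant at all times, and the original estimate has a positive breakdown point. It is still smaller than the univariate value $\alpha/2$.

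**Theorem 3.4.** *Fix $A>0$ and $0<\alpha<1$. Let $r=[n\alpha]$, let $D$ be given by (2.1), and require all curves, outliers included, to be Lipschitz with constant at most $A$. Let $m_n$ be the least $m$ such that, for some sample, replacing $m$ curves can make $\|T_D\|_\infty$ arbitrarily large. Then*
$$\frac{m_n}{n}\longrightarrow\Big(1-\frac1{\sqrt2}\Big)\alpha .$$

## 4 Results for Gaussian samples

The lower bounds above use specially constructed clean samples. We now show that the order $\sqrt n$ also suffices for random samples with short-range dependence in time.

Put $\nu=[n/2]$. Call an occupation depth *centre-outward* if $D_i$ is a function of the distribution of $d(R_i(t))$, for $t$ uniform on $[0,1]$, and the following two conditions hold.

**C1.** The function $d$ is nondecreasing on $\{1,\dots,\nu\}$ and nonincreasing on $\{\nu+1,\dots,n\}$.

**C2.** The depth $D_i$ does not decrease when this distribution increases stochastically.

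The depth (2.1) and the modified band, infimal Tukey and extremal depths are all centre-outward.

**Theorem 4.1.** *For each $n$, let $X_1,\dots,X_n$ be independent copies of a continuous Gaussian process with positive variances and correlation function $\varrho_n$. Assume that*
$$\int_0^1\!\!\int_0^1|\varrho_n(t,t')|\,dt\,dt'=o(n^{-1/2}). \tag{4.1}$$
*Fix $0<\alpha<1$ and $\epsilon>0$, and put $r=[n\alpha]$ and $m=\lceil(2+\epsilon)\sqrt n\,\rceil$. On an event of probability tending to one, $b(D,X,m)=1$ for every centre-outward depth $D$.*

The uncontaminated simulation model M1 of Fraiman and Muniz has, as printed, correlation $2^{-n|t-t'|}$ for a sample of $n$ curves. The integral in (4.1) is then at most $2/(n\log2)$, so the theorem applies to that model. It makes no claim about a process whose law stays fixed as $n$ grows.

## 5 A numerical example

Table 1 evaluates Theorems 3.1 to 3.3 for 20% trimming. Each entry is the least $m$ for which every depth in the class has $b(D,m)=1$.

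| $n$ | $r$ | Integrated depths | Occupation depths | Rank depths |
|---|---|---|---|---|
| 80 | 16 | 5 | at most 6 | 9 |
| 1000 | 200 | 17 | at most 20 | 101 |
| 10000 | 2000 | 53 | at most 63 | 1001 |

*Table 1: Number of outliers needed for breakdown at almost all times.*

With 10000 curves, 63 outliers can destroy the trimmed mean of any occupation depth at almost all times. Under erosion trimming they can do so on at most 6.3% of the time axis.

## Appendix

We first describe the constructions shared by the proofs.

A *pattern* is a partition of $[0,1]$ into finitely many intervals, with a permutation of $\{1,\dots,n\}$ attached to each. Let $\pi_t$ be the permutation in force at $t$. Take a piecewise linear continuous function $h$ that vanishes at the endpoints of the intervals and is positive elsewhere, and set
$$X_i(t)=\pi_t(i)\,h(t). \tag{A.1}$$
These curves are continuous, and $R_i(t)=\pi_t(i)$ except at finitely many points. Scaling $h$ makes their Lipschitz constants as small as we wish.

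**Lemma A.1.** *Let $D$ be a rank depth, $X$ the sample (A.1), $G$ a set of $m$ curves, and $B$ a union of intervals of the pattern. Suppose that on each interval of $B$ there is a $j$ such that the $j$ highest curves, or the $j$ lowest, all belong to $G$ and include a retained curve. Then $b(D,X,m)\ge\lambda(B)$.*

*Proof.* On each such interval add $Kh$ to the $j$ highest curves, or subtract it from the $j$ lowest. Only curves in $G$ change, and they remain continuous. No rank changes, so the same curves are retained. On $B$ the estimate moves by at least $Kh(t)/(n-r)$. Let $K\to\infty$. ∎

Suppose $2m<n$. For $1\le j\le m$, call rank $n+1-j$ *upper seat* $j$ and rank $j$ *lower seat* $j$. The other $n-2m$ ranks form the *middle*. A *schedule* assigns the $2m$ seats to distinct curves, in a way that is piecewise constant in time.

We complete a schedule to a pattern as follows. Cut each interval of constancy into $n-2m$ equal parts, and rotate the unseated curves cyclically through the middle. Each curve then spreads its unseated time equally over the middle ranks.

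For $1\le j\le m$ and $0<\tau\le1$, the *upper attack* $(j,\tau)$ is a partial schedule for $m$ curves. During $B=[0,\tau]$:

- $j-1$ *shields* hold the upper seats $1,\dots,j-1$, one each;
- $m-j+1$ *spikes* hold upper seat $j$ in turn, each for a time
$$\ell_j=\frac{\tau}{m-j+1}.$$

These curves hold no other seats, and the spikes have indices larger than $r$. If the remaining seats can be filled so that curves $1,\dots,r$ are no deeper than the spikes, then all spikes are retained. Lemma A.1 then gives $b(D,m)\ge\tau$. Lower attacks are the mirror images.

For upper bounds, let $Y$ agree with $X$ outside a set $G$ of exactly $m<n$ indices. The *escape set* consists of the times $t$ at which some retained curve of $Y$ is strictly above, or strictly below, all $Y_i(t)$ with $i\notin G$. Outside this set, $|T_D(Y)(t)|\le\max_i\|X_i\|_\infty$. A uniform bound on its measure is therefore a bound on $b(D,m)$.

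**Proof of Theorem 3.1.**

The definition of $z_j$ gives
$$\frac{z_{j-1}}{z_j}=1+\frac{m-j+1}{r-j+1}. \tag{A.2}$$

*Lower bound.* Let $d$ be arbitrary, and put $\tau=\min\{1,2(1-z_m)\}$. Let $c$ be the mean of $d$ over the middle. Give upper seat $j$ the price $u_j=c-d(n+1-j)$ and lower seat $j$ the price $v_j=c-d(j)$. Under any schedule, the *deficit* $c-D_i$ is the sum over the seats of the price multiplied by the time that curve $i$ holds the seat.

Suppose first that some price is nonpositive, say $u_j\le0$. Use the upper attack $(j,\tau)$, and give no seats to curves $1,\dots,r$. Fill the vacant seats with $2m$ further curves, which is possible because $n\ge r+3m$. Curves $1,\dots,r$ have deficit $0$, while the spikes have deficit $\ell_ju_j\le0$. Hence $b(D,m)\ge\tau$.

Suppose now that all prices are positive. By symmetry we may assume $U:=\sum_j u_j\le\sum_j v_j$. Put
$$y_j=2U-\tau(u_1+\dots+u_j),\qquad 0\le j\le m.$$
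This is a positive decreasing sequence. We claim that for some $j$,
$$\frac{\tau u_j}{m-j+1}\le\frac{y_j}{r-j+1}. \tag{A.3}$$
Otherwise, since $\tau u_j=y_{j-1}-y_j$, (A.2) gives $y_{j-1}/y_j>z_{j-1}/z_j$ for every $j$. Multiplying these inequalities yields $1-\tau/2=y_m/y_0<z_m$, contrary to the choice of $\tau$.

Take the smallest $j$ satisfying (A.3) and use the upper attack $(j,\tau)$. Each spike has deficit equal to the left side of (A.3).

Let $r-j+1$ further curves, the *decoys*, share all the vacant seats equally, by cyclic rotation on $B$ and on its complement. There are enough of them because $r-j+1\ge2m$. Their total deficit is at least $y_j$, so each has deficit at least the right side of (A.3).

The shield in seat $i<j$ has deficit $\tau u_i$. Since (A.3) fails at $i$,
$$\tau u_i>\frac{m-i+1}{r-i+1}\,y_i\ge\frac{y_j}{r-j+1}.$$
The last step uses $y_i\ge y_j$ and $(m-i+1)(r-j+1)\ge(j-i+1)(r-j+1)\ge r-i+1$.

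The decoys and shields together are thus $r$ curves no deeper than the spikes. Giving them the indices $1,\dots,r$ proves $b(D,m)\ge\tau$.

*Upper bound.* Use (3.2), and write $u_j=z_{j-1}-z_j$ and $S_i=1-D_i\ge0$ for the contaminated sample. Then
$$u_1+\dots+u_j=1-z_j,\qquad \sum_{i=1}^nS_i=2(1-z_m).$$
Let $B$ be the escape set, which we may assume nonempty. Let $g<m$ be the number of trimmed curves in $G$, and let $\theta$ be the largest $S_i$ of a retained curve.

For $t\in B$, consider the side on which escape occurs, choosing the upper side if it occurs on both. Let $j(t)$ be the position of the outermost retained curve, counted from that side. The curves in positions $1,\dots,j(t)$ all belong to $G$, and the first $j(t)-1$ of them are trimmed. Hence $j(t)\le g+1\le m$, and
$$\int_Bu_{j(t)}\,dt\le(m-g)\theta,\qquad \int_B(1-z_{j(t)})\,dt\le\sum_{i\in G}S_i.$$
Each of the $r-g$ trimmed curves outside $G$ has $S_i\ge\theta$. Therefore
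$$2(1-z_m)\ge(r-g)\theta+\sum_{i\in G}S_i\ge\int_B\left(\frac{r-g}{m-g}\,u_{j(t)}+1-z_{j(t)}\right)dt.$$
The ratio $(r-g)/(m-g)$ increases with $g$. For $j\le g+1$, (A.2) therefore gives
$$\frac{r-g}{m-g}\,u_j\ge\frac{r-j+1}{m-j+1}\,u_j=z_j.$$
The integrand is at least $1$, so $\lambda(B)\le2(1-z_m)$. ∎

**Proof of Theorem 3.2.**

Fix $\tau\in(0,1]$. Associate with upper seat $i$, and likewise with lower seat $i$, the following occupation vector: time $\ell_i$ in that seat, with the remaining time spread equally over the middle.

Among these $2m$ vectors choose one that maximizes $\Psi$. By symmetry, suppose it belongs to upper seat $j$, and use the upper attack $(j,\tau)$. Every spike has exactly this occupation vector.

Each upper seat is vacant on $(\tau,1]$, and each lower seat is vacant on $[0,1]$. For each $i$, cut the vacant time of upper seat $i$ and of lower seat $i$ into as many intervals of length $\ell_i$ as possible. The total number of these *slots* is at least
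$$\sum_{i=1}^m\left(\Big[\frac{1-\tau}{\ell_i}\Big]+\Big[\frac1{\ell_i}\Big]\right)\ge\frac{2-\tau}{\tau}\cdot\frac{m(m+1)}2-2m. \tag{A.4}$$

Suppose there are at least $r$ slots. Give one slot to each of the curves $1,\dots,r$. Give the remaining vacant time to $2m$ further curves, one for each seat. Each of the curves $1,\dots,r$ now has one of the $2m$ vectors above, so it is no deeper than the spikes. Hence $b(D,m)\ge\tau$.

The right side of (A.4) is at least $r$ whenever $\tau\le2m(m+1)/(m(m+1)+2r+4m)$. This proves (3.3). For $\tau=1$ the left side of (A.4) equals $m(m+1)/2$, which proves the last assertion. ∎

**Proof of Theorem 3.3.**

*Upper bound.* We may assume $2m\le r$. If curve $i$ is retained by erosion trimming, then at least $r+1$ curves, itself included, are exhausted by clock reading $E_i$. Mass is lost at total rate 2, so $E_i\ge(r+1)/2$. Every retained curve is thus alive until the clock reaches $(r+1)/2$.

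Let $B$ be the escape set. Throughout this period, for every $t\in B$, either the highest or the lowest live curve at $t$ belongs to $G$. By (2.3), the curves of $G$ together lose mass at rate at least $\lambda(B)$. Their initial mass is $m$, so $\lambda(B)(r+1)/2\le m$.

*Lower bound.* Let $D$ be any rank depth. If $2m\ge r+1$, take a pattern with a single interval. The $m$ highest and the $m$ lowest curves together number at least $r+1$, so one of them is retained. Lemma A.1 gives $b(D,m)=1$.

Now let $2m\le r$ and put $N=r+1$. Label $N$ of the curves by the residues modulo $N$. For an integer $p$, define the list
$$Q(p)=\big([p/2],\,[p/2]-1,\,\dots,\,[p/2]-m+1\big)\pmod N.$$
It depends only on $p$ modulo $2N$.

Cut $[0,1]$ into equal intervals $J_0,\dots,J_{N-1}$. On $J_a$, give the upper seats $1,\dots,m$ to $Q(a)$ and the lower seats $1,\dots,m$ to $Q(a+N)$, in the listed order. The first entries of these lists differ by $[N/2]$ or $\lceil N/2\rceil$, and $m\le[N/2]$. The lists are therefore disjoint, and we have a schedule.

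Only $N-1$ curves are trimmed, so some labelled curve $i$ is retained. Put $G=\{i,\dots,i+m-1\}$ modulo $N$. For $2i\le p\le2i+2m-1$, the list $Q(p)$ begins with $[p/2],\dots,i$, all of which lie in $G$. These $2m$ values of $p$ are distinct modulo $N$, so they correspond to $2m$ distinct intervals $J_a$. Lemma A.1 gives $b(D,m)\ge2m/N$. ∎

**Proof of Theorem 3.4.**

Write $e(k)=|k/n-1/2|$, and call $1-D_i=\int_0^1 e(R_i(t))\,dt$ the deficit of curve $i$. Fix $q<\alpha/2$, let $p\le qn$, and put $x=p/n$.

Exclude the $p$ highest ranks, or the $p$ lowest. The mean of the $r-p$ largest remaining values of $e$ is, uniformly in $p$,
$$\frac{2\int_0^{\alpha/2}(\frac12-y)\,dy-\int_0^x(\frac12-y)\,dy}{\alpha-x}+O(1/n)=\frac12-x+f(x)+O(1/n), \tag{A.5}$$
where
$$f(x)=\frac{\alpha^2/2-(\alpha-x)^2}{2(\alpha-x)}.$$
The same formula holds for the $r-p+1$ largest remaining values. The function $f$ is increasing and vanishes at $q^*=(1-1/\sqrt2)\alpha$.

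Let $q^*<q<\alpha/2$ and $p=[qn]$. Give the $p$ highest ranks permanently to $p$ curves. Rotate $r-p+1$ other curves equally through the remaining ranks with the largest values of $e$. Realize this pattern by (A.1), with Lipschitz constant at most $A$.

The lowest of the $p$ curves has deficit $\frac12-x+1/n$. The $p-1$ curves above it have larger deficits. For large $n$ so do the $r-p+1$ rotating curves, by (A.5). It is therefore retained. Adding a constant $K$ to the $p$ curves preserves the Lipschitz bound and, almost everywhere, the ranks. It moves the estimate by at least $K/(n-r)$. Hence $\limsup m_n/n\le q^*$.

Now let $q<q^*$. Suppose that replacing at most $qn$ curves of some sample produces a sequence of samples with unbounded estimates. Pass to a subsequence along which the retained set is fixed and each $Y_i(0)$ is bounded, tends to $+\infty$, or tends to $-\infty$. By the Lipschitz bound, the same alternative holds uniformly in $t$.

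Some retained curve diverges, say to $+\infty$; the other case is the same. Let $p\le qn$ be the number of curves tending to $+\infty$. Eventually they hold the $p$ highest ranks at all times, so the retained one has deficit at least $\frac12-x$.

At least $r-p$ trimmed curves lie outside this group, and each must also have deficit at least $\frac12-x$. By (A.5), however, the mean deficit of any $r-p$ such curves is at most $\frac12-x+f(q)+O(1/n)$. Since $f(q)<0$, this is impossible for large $n$. Hence $\liminf m_n/n\ge q^*$. ∎

**Proof of Theorem 4.1.**

Put $N=n-m$, $j=[m/2]$ and $s=m-j+1$. We keep the first $N$ curves and replace the others. Almost surely, any two of the first $N$ curves agree only on a null set, by Fubini's theorem.

For $i\le N$, let $O_i^-$ be the time that $X_i$ spends among the $j$ lowest of the first $N$ curves. Define $O_i^+$ in the same way with the $j$ highest. We first show that, with probability tending to one,
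$$\#\{i:O_i^-\ge1/s\}\ge r\quad\text{and}\quad\#\{i:O_i^+\ge1/s\}\ge r. \tag{A.6}$$

Choose $\gamma<1$ with $\gamma(1+\epsilon/2)>1$, and put $p=\gamma j/N$. Then $p$ is of exact order $n^{-1/2}$, and $\gamma p\ge1/s$ for large $n$. Let $\xi(t)$ be the $p$-quantile of $X_1(t)$, and let $A_i=\lambda\{t:X_i(t)\le\xi(t)\}$, so that $\mathbb EA_i=p$.

We use the inequality of Gebelein (1941). It states that $|\operatorname{Cov}(\phi(V),\phi(V'))|\le|\varrho|\operatorname{Var}\phi(V)$ for jointly normal standard variables $V,V'$ with correlation $\varrho$ and square integrable $\phi$. With (4.1) it gives
$$\operatorname{Var}A_i\le p\int_0^1\!\!\int_0^1|\varrho_n(t,t')|\,dt\,dt'=o(p^2).$$

Let $W$ be the set of times at which more than $j$ of the first $N$ curves are at or below $\xi(t)$. At each time this count is binomial with mean $\gamma j$. Chernoff's bound gives $\mathbb E\lambda(W)\le e^{-\kappa j}=o(p)$ for some $\kappa=\kappa(\gamma)>0$.

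Since $O_i^-\ge A_i-\lambda(W)$, the inequalities of Chebyshev and Markov show that $P(O_i^-<\gamma p)\to0$. The expected fraction of indices with $O_i^-<1/s$ thus tends to zero. As $r/N\to\alpha<1$, the first part of (A.6) follows. The second part follows by symmetry.

Now fix a sample satisfying (A.6), with $n$ large, and any centre-outward depth. Assume $d(n+1-j)\ge d(j)$. In the other case, use the mirror image of the construction below.

Start from the empty block of ranks between $\nu$ and $\nu+1$. Enlarge it $s-1$ times, each time by a neighbouring rank with the larger value of $d$. By C1, this gives a block $L=\{a+1,\dots,a+s-1\}$ such that
$$a\le\nu\le a+s-1,\qquad c:=\min_{k\in L}d(k)\ge d(k')\quad\text{for all }k'\notin L.$$
For large $n$ we also have $j\le a<N$ and $a+s\le n+1-j$. In particular $d(j)\le c$.

Let $C(t)$ be the midpoint, and $w(t)$ the difference, of the $a$th and $(a+1)$st smallest of $X_1(t),\dots,X_N(t)$. Both are continuous, and $w>0$ almost everywhere. Cut $[0,1]$ into equal intervals $J_1,\dots,J_s$. Let $h$ be continuous, zero at their endpoints, and strictly between $0$ and $1$ elsewhere. For $K>2\max_i\|X_i\|_\infty$, define $s$ continuous spikes by
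$$Y_{N+l}(t)=\begin{cases}C(t)+Kh(t),&t\in J_l,\\[2pt] C(t)+\dfrac{l}{2s}\,w(t)h(t),&t\notin J_l,\end{cases}\qquad 1\le l\le s.$$
Replace the remaining $j-1$ curves by distinct constants larger than $2K$. Except for countably many $K$, ties in the new sample occur only on a null set.

At almost every $t\in J_l$, the spikes other than the $l$th occupy exactly the ranks in $L$. The $l$th spike has a rank between $a+s\ge\nu+1$ and $n+1-j$, where $d\ge d(n+1-j)\ge d(j)$. So each spike has pointwise depth at least $d(j)$ for a time $1/s$, and at least $c$ for the remaining time.

An unreplaced curve has a rank outside $L$ almost everywhere, so its pointwise depth is at most $c$. The $j$ lowest ranks are still held by the $j$ lowest unreplaced curves. If $O_i^-\ge1/s$, curve $i$ therefore has pointwise depth at most $d(j)$ for a time at least $1/s$.

By C2 and (A.6), at least $r$ unreplaced curves are no deeper than any of the spikes, and they have smaller indices. All spikes are therefore retained. Every curve is bounded below by $-\max_i\|X_i\|_\infty$, so
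$$T_D(Y)(t)\ge\frac{Kh(t)-n\max_i\|X_i\|_\infty}{n-r}.$$
Letting $K\to\infty$ gives $b(D,X,m)=1$. ∎

## References

Bočinec, F., S. Nagy and H. Yeon (2025). Projection depth for functional data: theoretical properties. arXiv:2512.20452.

Bogomolnaia, A. and H. Moulin (2001). A new solution to the random assignment problem. *Journal of Economic Theory*, **100**, 295–328.

Chakraborty, A. and P. Chaudhuri (2014). The deepest point for distributions in infinite dimensional spaces. *Statistical Methodology*, **20**, 27–39.

Donoho, D.L. and P.J. Huber (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth.

Fraiman, R. and G. Muniz (2001). Trimmed means for functional data. *Test*, **10**, 419–440.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, **21**, 364–379.

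Gervini, D. (2012). Outlier detection and trimmed estimation for general functional data. *Statistica Sinica*, **22**, 1639–1660.

Hubert, M., P.J. Rousseeuw and P. Segaert (2015). Multivariate functional outlier detection. *Statistical Methods and Applications*, **24**, 177–202.

López-Pintado, S. and J. Romo (2009). On the concept of depth for functional data. *Journal of the American Statistical Association*, **104**, 718–734.

López-Pintado, S. and J. Romo (2011). A half-region depth for functional data. *Computational Statistics and Data Analysis*, **55**, 1679–1695.

Mosler, K. (2013). Depth statistics. In *Robustness and Complex Data Structures*, 17–34. Springer.

Myllymäki, M., T. Mrkvička, P. Grabarnik, H. Seijo and U. Hahn (2017). Global envelope tests for spatial processes. *Journal of the Royal Statistical Society, B*, **79**, 381–404.

Nagy, S., I. Gijbels, M. Omelka and D. Hlubinka (2016). Integrated depth for functional data: statistical properties and consistency. *ESAIM: Probability and Statistics*, **20**, 95–130.

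Nagy, S., T. Mrkvička and A. Elías (2024). Which depth to use to construct functional boxplots? arXiv:2409.18603.

Narisetty, N.N. and V.N. Nair (2016). Extremal depth for functional data and applications. *Journal of the American Statistical Association*, **111**, 1705–1714.

Tukey, J.W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *The Annals of Mathematical Statistics*, **18**, 529–539.
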